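# One ranking for every number of examples: the optimal smoothed-coverage ratio for λ ≤ 0.3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Examples for retrieval-augmented translation can be chosen by maximizing a smoothed weighted coverage, in which the $j$-th best match of each aspect of the source sentence is discounted by $\lambda^{j-1}$. Bouthors, Crego and Yvon analyse a ranking whose first $k$ examples reach a fraction $\frac1k\sum_{j<k}\lambda^j$ of the optimum. When $k$ is given in advance, the best constant achievable in polynomial time is $\alpha(\lambda)=(1-e^{-(1-\lambda)})/(1-\lambda)$, unless NP = RP. We show that for $\lambda\le 0.3$, one randomized polynomial-time ranking attains $\alpha(\lambda)$ in expectation at every $k$. For $\lambda\le0.19$, the ranking need not depend on $\lambda$. For $1/2\le\lambda<1$, we obtain $0.76$ in expectation, and prove that no polynomial-time ranking attains $\alpha(\lambda)$ unless NP = RP.

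**Keywords:** Example Selection, Translation Memories, Submodularity, Concave Coverage, Incremental Maximization.

## 1 Introduction

A translation system that draws on a memory works best when the retrieved sentences complement each other. Bouthors, Crego and Yvon [4] measure this with a *smoothed weighted coverage* $f_\lambda$. They study the *down-weighting algorithm* of Agrawal et al. [1], which repeatedly selects the candidate of largest weighted score and then discounts the aspects it covers. Their theorem states that the first $k$ selections $Z_k$ satisfy

$$f_\lambda(Z_k)\ \ge\ \frac1k\Big(\sum_{j=0}^{k-1}\lambda^j\Big)\max_{|Z|=k}f_\lambda(Z),\tag{1}$$

and they show that this is tight for that algorithm.

The algorithm never consults $k$. It produces a ranking, which a decoder can cut wherever its context is full. However, for $\lambda<1$ the factor in (1) tends to zero as $k$ grows. The ordinary greedy algorithm also produces a ranking, and guarantees $1-1/e$. Linear programming gives the optimal constant $\alpha(\lambda)$, but it returns unrelated sets for different values of $k$. We ask whether a ranking can be as good, at every cutoff, as the best algorithm that is told the cutoff.

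Our main contribution is a positive answer for $\lambda\le0.3$, in expectation and for arbitrary nonnegative weights. For $\lambda\le0.19$, one ranking serves all values of both $k$ and $\lambda$. Some restriction on $\lambda$ is necessary, since the answer is negative for $1/2\le\lambda<1$ unless NP = RP. We leave the range $0.3<\lambda<1/2$ open.

## 2 Related Work

The objective $f_\lambda$ is an ordered weighted average with geometric weights, as studied in committee selection [14]. With Boolean weights it is a concave coverage function. For a prescribed $k$, Dudycz et al. [7] and Barman et al. [2] obtain the ratio $\alpha(\lambda)$ by rounding a linear program. Extending Feige [9], they also prove that every larger constant is NP-hard to achieve. Fahrbach et al. [8] accelerate this method. None of these algorithms returns nested sets.

For rankings, the best previous polynomial-time constant that we know to hold for all $k$ is $1-1/e$ [13]. Curvature bounds [6] do not raise it, because the curvature of $f_\lambda$ approaches $1$ when many candidates cover the same aspects.

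Incremental maximization builds a ranking from solutions of several sizes [3], and we follow this general plan. The closest result is that of Bienkowski et al. [5], who obtain the deterministic ratio $1/1.373\approx0.728$ for all monotone submodular functions. Their algorithm needs an exactly optimal set of each size, so it does not give a polynomial-time method here.

We borrow three tools. The relaxation is that of [2, 7]. The logarithmic allocation in Algorithm A is Koopman's rule for distributing search effort [11], which we apply to the increments of the relaxed optimum. The rounding is the weighted sampling of Gao et al. [10]. The step that connects them is Lemma 5, which bounds the value of a mixture of relaxed solutions however they overlap.

## 3 Ranking the Examples of a Translation Memory

### 3.1 Definitions

Let $T$ be a set of $m$ candidates. Candidate $z$ covers aspect $n\in\{1,\dots,N\}$ with weight $v^{(n)}(z)\ge0$. Sorting solves the case $\lambda=1$, so we assume $0\le\lambda<1$. We write $p=1-\lambda$, $0^0=1$, $u_+=\max\{u,0\}$ and $x(B)=\sum_{z\in B}x_z$.

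**Definition 1 (Smoothed weighted coverage [4]).** Let $v^{(n)}_{[j]}(Z)$ be the $j$-th largest weight of aspect $n$ among the candidates in $Z$. Then

$$f_\lambda(Z)=\sum_{n=1}^N\sum_{j=1}^{|Z|}\lambda^{j-1}v^{(n)}_{[j]}(Z),\qquad \mathrm{OPT}_\lambda(k)=\max_{|Z|=k}f_\lambda(Z).$$

**Definition 2 (Ratio of a ranking).** A ranking is a chain $Z_1\subset\dots\subset Z_m$ with $|Z_k|=k$. A random ranking *has ratio $\rho$ for $\lambda$* if $\mathbb E f_\lambda(Z_k)\ge\rho\,\mathrm{OPT}_\lambda(k)$ for every $k=1,\dots,m$.

**Definition 3 (Layers).** For an aspect $n$, let $t_1<t_2<\cdots$ be its distinct positive weights, and let $t_0=0$. Each $t_i$ defines a layer $B=\{z:v^{(n)}(z)\ge t_i\}$ of weight $w_B=t_i-t_{i-1}$. Sums over $B$ run over the layers of all aspects, with repetition. There are at most $Nm$ layers.

We also use the functions

$$\varphi_\lambda(y)=\sum_{i\ge0}\lambda^i\min\{1,(y-i)_+\},\qquad \Psi_p(a)=\frac{1-e^{-pa}}p,\qquad h(a)=a+\frac{a^2}2 .$$

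Thus $\alpha(\lambda)=\Psi_p(1)$. The function $\varphi_\lambda$ is concave and piecewise linear, and $\varphi_\lambda(c)=(1-\lambda^c)/p$ at integers $c\ge0$.

### 3.2 Maximizing coverage at every cutoff

For a parameter $\mu\in[0,1)$, consider the linear programs

$$L(j)=\max\Big\{\sum_Bw_B\,\varphi_\mu(x(B))\ :\ x\in[0,1]^T,\ x(T)=j\Big\},\qquad j=0,\dots,m.\tag{2}$$

We assume $L(1)>0$, since otherwise all weights vanish.

> **Algorithm A: Fractional ranking**
>
> **Data:** the weights, and parameters $\mu\in[0,1)$ and $\beta>0$.
>
> 1. For $j=1,\dots,m$, compute an optimal solution $x^j$ of (2), and set $\ell_j=L(j)-L(j-1)$.
> 2. For $\theta>0$, define $A_j(\theta)=\frac1\beta\ln\max\{1,\ell_j/\theta\}$ and $A_{m+1}(\theta)=0$.
> 3. For $k=1,\dots,m$, find $\theta_k$ such that $\sum_jA_j(\theta_k)=k$, and set
> $$X^k=\sum_{j=1}^m\big(A_j(\theta_k)-A_{j+1}(\theta_k)\big)\,x^j.$$
>
> **Result:** $X^0=0,X^1,\dots,X^m$.

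Each difference $q^k=X^k-X^{k-1}$ is a probability vector (Lemma 2). Independent draws from these vectors could repeat a candidate, so we sample without replacement.

> **Algorithm B: Rounding, after [10]**
>
> **Data:** $X^0,\dots,X^m$.
>
> 1. Set $Z_0=\emptyset$.
> 2. For $k=1,\dots,m$, draw $z\notin Z_{k-1}$ with probability proportional to $q^k_z\,e^{h(X_z^{k-1})}$, and set $Z_k=Z_{k-1}\cup\{z\}$. If all these numbers vanish, take any remaining $z$.
>
> **Result:** $Z_1,\dots,Z_m$.

The equation in step 3 of Algorithm A is piecewise linear in $\ln\theta$, so both algorithms run in polynomial time. We count logarithms, exponentials and draws as elementary operations. With polynomially many bits of precision, the ratios drop by an exponentially small amount. Indeed, Lemma 3 applies to any probability vectors close to the $q^k$, and small relative errors in the sampling weights barely change the law of the output.

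## 4 Results

**Approximation guarantee.** Our main result replaces the factor in (1) by a constant.

**Theorem 1.** *For all nonnegative weights, the random ranking computed by Algorithms A and B has the following ratios.*

*(a) If $0\le\lambda\le0.3$ and $(\mu,\beta)=(\lambda,0.7)$, then for every $k$,*
$$\mathbb E f_\lambda(Z_k)\ \ge\ \frac{1-e^{-(1-\lambda)}}{1-\lambda}\ \mathrm{OPT}_\lambda(k).\tag{3}$$

*(b) If $(\mu,\beta)=(0.19,0.8)$, then (3) holds for every $k$ and every $\lambda\in[0,0.19]$.*

*(c) For $0.3<\lambda<1$, the choice $(\lambda,0.7)$ gives ratio $\alpha(0.3)>0.719$. For $1/2\le\lambda<1$, the choice $(\lambda,0.8)$ gives ratio $0.76$.*

Unless NP = RP, the constant in (3) cannot be increased, even for an algorithm that knows $k$ and $\lambda$ [2, 7, 9]. Since $\alpha(\lambda)>(1+\lambda)/2$, it exceeds the factor in (1) for every $k\ge2$.

| $\lambda$ | Bound (1), $k=3$ | Bound (1), $k=10$ | Greedy, all $k$ | Theorem 1, all $k$ | Hardness bound $\alpha(\lambda)$ |
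|---|---|---|---|---|---|
| 0.1 | 0.370 | 0.111 | 0.632 | **0.659** | 0.659 |
| 0.2 | 0.413 | 0.125 | 0.632 | **0.688** | 0.688 |
| 0.3 | 0.463 | 0.143 | 0.632 | **0.719** | 0.719 |
| 0.5 | 0.583 | 0.200 | 0.632 | **0.760** | 0.787 |

The improvement concerns the constant valid for all $k$. At a particular small $k$, earlier bounds can be larger, such as (1) at $k=1$ or the greedy bound $1-(1-1/k)^k$. Our algorithm is also slower than down-weighting, because it solves $m$ linear programs.

**Role of randomness.** At a cost that vanishes with $k$, the guarantee can be made to hold for the ranking actually returned.

**Theorem 2.** *Let $\rho$ be a ratio given for $\lambda$ by Theorem 1(a) or (c). There are an absolute constant $C_0$ and an algorithm with polynomial expected running time whose output always satisfies $f_\lambda(Z_k)\ge(\rho-C_0k^{-1/4})\,\mathrm{OPT}_\lambda(k)$ for every $k$.*

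**Role of $\lambda$.** For larger $\lambda$, ranking is strictly harder than selecting a set of known size.

**Theorem 3.** *For each fixed $\lambda\in[1/2,1)$ there is $\varepsilon>0$ such that, unless NP = RP, no randomized polynomial-time algorithm returns a ranking of ratio $\alpha(\lambda)-\varepsilon$ on all instances.*

**Comparison with the greedy algorithm.** Theorem 1(a) cannot be obtained by analysing the greedy algorithm more carefully.

**Proposition 4.** *For each $\lambda\in(0,1)$ there are $c>0$ and instances with arbitrarily large $k$ on which the greedy algorithm, with unfavourable tie-breaking, has $f_\lambda(Z_k)\le(\alpha(\lambda)-c)\,\mathrm{OPT}_\lambda(k)$.*

**Role of the search primitive.** Down-weighting reads the memory only through *inner-product queries*. Such a query specifies $W\in\mathbb R^N$. It returns, together with its weights, a candidate that maximizes $W^{\mathsf T}v(z)$ among those not yet returned. The tightness of (1) extends from one update rule to this whole model.

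**Theorem 5.** *Fix $k\ge2$, $\lambda\in[0,1)$ and $\varepsilon\in(0,1)$, and let $N$ be large enough. Consider a randomized algorithm that accesses the candidates only through at most $\exp(\varepsilon^2N/(20k^2))$ adaptive inner-product queries, and outputs $k$ of the returned candidates. On some instance with $N$ aspects and $2^{O(N)}$ candidates, with unfavourable tie-breaking, its expected ratio is at most $\frac1k\sum_{j<k}\lambda^j+\varepsilon$.*

## 5 Conclusion

For $\lambda\le0.3$, not knowing the number of examples costs nothing in the optimal approximation constant, measured in expectation. For $\lambda\le0.19$, not knowing $\lambda$ costs nothing either. For $1/2\le\lambda<1$, a loss is unavoidable unless NP = RP.

It remains to settle the range $0.3<\lambda<1/2$, to find the best ratio for larger $\lambda$, and to decide whether (3) can be achieved deterministically. We have not measured the effect on translation quality.

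## Appendix A. Proofs

### A.1 Properties of the relaxation

**Lemma 1.** *We have $f_\lambda(Z)=\sum_Bw_B\,\varphi_\lambda(|Z\cap B|)$. Consequently, $L(k)\ge\mathrm{OPT}_\lambda(k)$ whenever $\lambda\le\mu$.*

*Proof.* The value $v^{(n)}_{[j]}(Z)$ is the total weight of those layers of $n$ that satisfy $|Z\cap B|\ge j$. Multiply by $\lambda^{j-1}$ and sum over $j$ and $n$. For the second claim, substitute an indicator vector in (2) and use $\varphi_\lambda\le\varphi_\mu$. ∎

**Lemma 2.** *We have $\ell_1\ge\dots\ge\ell_m\ge0$. The numbers $\theta_k$ exist, and each $q^k$ is a probability vector.*

*Proof.* The objective of (2) is nondecreasing and concave, so $L$ is too. This gives the first claim.

As $\theta$ decreases from $\ell_1$ to $0$, the sum $\sum_jA_j(\theta)$ increases continuously and strictly from $0$ to infinity. Hence $\theta_1>\theta_2>\cdots$ exist. With $\ell_{m+1}=0$,

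$$A_j(\theta)-A_{j+1}(\theta)=\frac1\beta\int_{\ell_{j+1}}^{\ell_j}\mathbf 1[c>\theta]\,\frac{dc}c .$$

This is nonnegative and nonincreasing in $\theta$, so $X^k\ge X^{k-1}$ in each coordinate. Finally, $X^k(T)=\sum_jj(A_j-A_{j+1})=\sum_jA_j=k$. ∎

### A.2 Bounding the approximation error (Theorem 1)

Lemma 3 controls the rounding. Lemmas 4 and 5 control the overlap between the solutions $x^j$. Lemma 6 combines them and reduces the theorem to two inequalities in one variable.

**Lemma 3.** *For every $k$, the set $S=Z_k$ satisfies*
$$\Pr[S\cap B=\emptyset]\le\prod_{z\in B}e^{-h(X^k_z)}\qquad\text{for all }B\subseteq T.\tag{4}$$

This is the argument of [10, Theorem 9] with a simpler weight function.

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Write $X=X^{k-1}$, $q=q^k$ and $\omega_z=e^{h(X_z)}$, and set

$$P=\prod_{z\in B}\omega_z^{-1},\qquad a=\sum_{z\in B}q_z\omega_z,\qquad b=1-q(B).$$

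If $a=0$, the right side of (4) does not change at step $k$ and the left side cannot grow. Assume $a>0$.

Let $I$ be the indicator of $Z_{k-1}\cap B=\emptyset$, and let $Y=\sum_{z\notin B\cup Z_{k-1}}q_z\omega_z$. The induction hypothesis for $B$ gives $\mathbb EI\le P$. Applied to each $B\cup\{z\}$ with $z\notin B$, it gives $\mathbb E[IY]\le bP$. The identity $(b^2+aY)(a+Y)-Y(a+b)^2=a(b-Y)^2$ then yields

$$\Pr[Z_k\cap B=\emptyset]=\mathbb E\Big[I\frac Y{a+Y}\Big]\le\mathbb E\Big[I\frac{b^2+aY}{(a+b)^2}\Big]\le P\frac b{a+b}.$$

By convexity of the exponential, $a+b\ge\exp(\sum_{z\in B}q_zh(X_z))\ge\exp(\sum_{z\in B}q_zX_z)$. Since $1-t\le e^{-h(t)}$ for $t\geq0$ and $h$ is superadditive, $b\le\exp(-\sum_{z\in B}h(q_z))$. The identity $h(X_z+q_z)=h(X_z)+h(q_z)+q_zX_z$ completes the step. ∎

From now on, assume $\lambda\le\mu$ and define

$$\Lambda(a)=\min\Big\{\Psi_p(a),\ 1-e^{-h(a)},\ \frac{1-\mu}p\Big\},\qquad \zeta(a)=-\frac1p\ln\big(1-p\Lambda(a)\big),\qquad R=\frac1p\ln\frac1\mu .$$

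Then $\Lambda=\Psi_p\circ\zeta$. When $\mu=0$, we take $R=\infty$.

**Lemma 4.** *The function $\zeta$ is concave and nondecreasing on $[0,\infty)$, with $\zeta(0)=0$ and $\zeta\le R$. Moreover, $\{a\ge0:\Psi_p(a)\le1-e^{-h(a)}\}$ is an interval containing $0$.*

*Proof.* We have $\zeta(a)=\min\{a,\eta(a),R\}$, where $\eta=-\frac1p\ln(\lambda+pe^{-h})$. The set in the statement is $\{a:\eta(a)\ge a\}$. It suffices to show that this set is an interval and that $\min\{a,\eta(a)\}$ is concave. If $\lambda=0$, then $\eta(a)=h(a)\ge a$ and both claims hold.

If $\lambda>0$, then
$$\eta'(a)=\frac{1+a}{\lambda e^{h(a)}+p}.$$
The denominator is convex, so the superlevel sets of $\eta'$ are intervals. Also, $\eta'(0)=1$ and $\eta'(a)\to0$. Hence $\eta'$ is nondecreasing up to some $a^*$ and nonincreasing afterwards. It follows that $\eta(a)-a$ first rises and then falls, which gives the interval claim.

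The function $\min\{a,\eta(a)\}$ equals $a$ on $[0,a^*]$ and is concave on $[a^*,\infty)$. Its right derivative at $a^*$ is at most $1$, so it is concave on $[0,\infty)$. ∎

**Lemma 5.** *Let $A_1\ge\dots\ge A_{m+1}=0$, let $x^j\in[0,1]^T$, and put $X=\sum_j(A_j-A_{j+1})x^j$. For every $B\subseteq T$,*

$$\Psi_p\Big(\sum_{z\in B}\zeta(X_z)\Big)\ \ge\ \sum_j\big(\Lambda(A_j)-\Lambda(A_{j+1})\big)\,\varphi_\mu(x^j(B)).$$

*Proof.* We use a standard rearrangement inequality twice. If $H$ is concave and Lipschitz with $H(0)=0$, and $\xi:[0,\infty)\to[0,1]$ has integral $t<\infty$, then

$$\int_0^\infty\xi H'\le H(t).\tag{5}$$

To see this, integrate $(\xi-\mathbf 1_{[0,t]})(H'-H'(t))\le0$, using right derivatives.

First take $H=\zeta$. Let $\xi=x^j_z$ on $[A_{j+1},A_j)$, and $\xi=0$ elsewhere. Put $b_j=\zeta(A_j)$ and $y_j=x^j(B)$. Summing (5) over $z\in B$ gives

$$\sum_{z\in B}\zeta(X_z)\ge\sum_j(b_j-b_{j+1})\,y_j.\tag{6}$$

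Next take $H=\Psi_p$. Since $0\le b_j\le R$, the intervals $[iR+b_{j+1},\,iR+b_j)$, for $i\ge0$ and $1\le j\le m$, are disjoint. Let $\xi=\min\{1,(y_j-i)_+\}$ on the interval indexed by $(i,j)$, and $\xi=0$ elsewhere. If $\mu=0$, use only the intervals $[b_{j+1},b_j)$ with $i=0$.

The integral of $\xi$ is at most the right side of (6). Since $e^{-piR}=\mu^i$,

$$\int_0^\infty\xi\,\Psi_p'=\sum_j\big(\Psi_p(b_j)-\Psi_p(b_{j+1})\big)\sum_{i\ge0}\mu^i\min\{1,(y_j-i)_+\}.$$

This is the right side of the lemma. Now apply (5), (6) and the monotonicity of $\Psi_p$. ∎

**Lemma 6.** *Suppose that $\rho,C\ge0$ satisfy, for all $a\ge0$,*

$$\Lambda(a)\ge K(a):=\rho+C(a-1)e^{-\beta a},\tag{7}$$
$$\Lambda(a)\ge Cae^{-\beta a}.\tag{8}$$

*Then every random set $S$ satisfying (4) has $\mathbb Ef_\lambda(S)\ge\rho L(k)$.*

*Proof.* Write $\theta=\theta_k$, $A_j=A_j(\theta)$ and $X=X^k$. Expanding the product below and applying (4) to each term gives

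$$\mathbb E\lambda^{|S\cap B|}=\mathbb E\prod_{z\in B}\big(\lambda+p\mathbf 1[z\notin S]\big)\le\prod_{z\in B}\big(\lambda+pe^{-h(X_z)}\big)\le\exp\Big(-p\sum_{z\in B}\zeta(X_z)\Big).$$

Hence $\mathbb E\varphi_\lambda(|S\cap B|)\ge\Psi_p(\sum_{z\in B}\zeta(X_z))$. Apply Lemma 5, sum over the layers, and then sum by parts:

$$\mathbb Ef_\lambda(S)\ge\sum_j\big(\Lambda(A_j)-\Lambda(A_{j+1})\big)L(j)=\sum_j\ell_j\Lambda(A_j).$$

We claim that

$$\ell_j\Lambda(A_j)\ge\rho\ell_j+C\theta(A_j-1)\quad(j\le k),\qquad \ell_j\Lambda(A_j)\ge C\theta A_j\quad(j>k).$$

If $A_j>0$, then $\theta=\ell_je^{-\beta A_j}$, and these are (7) and (8). If $A_j=0$, they hold because $\ell_j\le\theta$, and because (7) at $a=0$ gives $\rho\le C$.

Adding these inequalities gives $\mathbb Ef_\lambda(S)\ge\rho L(k)+C\theta(\sum_jA_j-k)=\rho L(k)$. ∎

*Proof of Theorem 1.* By Lemmas 1, 3 and 6, it suffices to verify (7) and (8).

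In every case below, $C\le1$, $\beta\ge0.7$ and $(1-\mu)/p\ge0.81$. The inequality $ae^{-a/2}\le1-e^{-a}$ shows that $Cae^{-\beta a}$ lies below the first two terms of $\Lambda$. It lies below the third because it is at most $1/(0.7e)<0.81$. This proves (8).

*Parts (a) and (b).* Here $0.7\le\beta\le p\le1$. Take $\rho=\alpha(\lambda)$ and $C=e^{\beta-p}$. With $s=a-1\ge-1$,

$$K(a)=\alpha(\lambda)+e^{-p}se^{-\beta s},\qquad \Psi_p(a)=\alpha(\lambda)+e^{-p}\Psi_p(s).$$

We compare $K$ with the three terms of $\Lambda$ in turn.

1. For every real $s$, we have $\Psi_p(s)\ge1-e^{-s}$. If $s\ge0$, this is at least $se^{-s/2}\ge se^{-\beta s}$. If $s=-t$ with $0<t\le1$, we need $(e^t-1)/t\le e^{\beta t}$. The left side equals $\int_0^1e^{tu}du$, so it is log-convex in $t$. It is therefore at most $(e-1)^t\le e^{0.7t}$. Hence $K\le\Psi_p$.

2. We have $\Psi_p(1)\le\alpha(0.3)<1-e^{-3/2}$. Lemma 4 and the previous point give $K\le\Psi_p\le1-e^{-h}$ on $[0,1]$. For $a\ge1$, we have $K(a)\le\alpha(0.3)+(a-1)e^{-0.7a}$. Since $\alpha(0.3)<0.7192$, Lemma 8(i) in Appendix B bounds this by $1-e^{-h(a)}$.

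3. In part (a), the third term equals $1$, so the previous point suffices. In part (b), $se^{-0.8s}\le1/(0.8e)$ gives
$$pK(a)\le1-e^{-p}+\frac{pe^{-p}}{0.8e}\le1-\frac1e+\frac1{0.8e^2}<0.802<1-\mu.$$

*Part (c).* When $\mu=\lambda$, the function $\Lambda$ is pointwise nondecreasing in $\lambda$. The constants $\rho=\alpha(0.3)$ and $C=1$, obtained above for $\lambda=0.3$ and $\beta=0.7$, therefore remain valid for larger $\lambda$. For $\lambda\ge1/2$ and $\beta=0.8$, Lemma 8(ii) and (iii) give (7) with $\rho=0.76$ and $C=1$. ∎

### A.3 A guarantee on the returned ranking (Theorem 2)

We use the following concentration bound [12]. Let $g$ be nonnegative, monotone and submodular, with marginal gains in $[0,1]$. If the elements of $S$ are drawn independently, then $\Pr[g(S)\le\mathbb Eg(S)-t]\le\exp(-t^2/(2\mathbb Eg(S)))$ for $t>0$.

Write $f=f_\lambda$, and run Algorithm A with $\mu=\lambda$ and the corresponding $\beta$. Draw independent uniform variables $U_z\in[0,1]$, and set $S_k=\{z:U_z<X^k_z\}$. These sets are nested. They satisfy (4), since $(1-a)_+\le e^{-h(a)}$. Lemma 6 and Jensen's inequality give

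$$\rho L(k)\le\mathbb Ef(S_k)\le L(k).$$

Let $P_k$ consist of the first $j=\lceil k^{2/3}\rceil$ choices of the greedy algorithm, and put $V_k=P_k\cup S_k$. Every marginal gain over $P_k$ is at most $f(P_k)/j\le L(k)/j$. We may therefore apply the concentration bound to

$$g(S)=\frac{j}{L(k)}\big(f(P_k\cup S)-f(P_k)\big),$$

which has $\mathbb Eg(S_k)\le j$. With $t=jk^{-1/4}$, it gives

$$\Pr\big[f(V_k)<(\rho-k^{-1/4})L(k)\big]\le e^{-k^{1/6}/2}.$$

Since $\mathbb E|S_k|\le k$, Chernoff's bound gives $\Pr[|V_k|>k+3k^{2/3}]\le e^{-k^{1/3}/3}$.

Both bounds are summable. So there is an absolute constant $k_0$ such that, with probability at least $1/2$, neither event occurs for any $k\ge k_0$. This can be checked, and we repeat the draw until it holds.

Rank the candidates by their first appearance in the chain $(V_k)$, with the remaining ones last. For a cutoff $r$, let $k=\lfloor r-3r^{2/3}\rfloor$. If $k\ge k_0$, then $V_k\subseteq Z_r$, and concavity gives $L(k)\ge(k/r)L(r)$. This proves the bound for all large $r$. Increasing $C_0$ makes it trivial for the remaining values. ∎

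### A.4 Hardness for $\lambda\ge1/2$ (Theorem 3)

We omit the subscripts $\lambda$ and $p$, and write $\alpha=\alpha(\lambda)$. For a family $S$ of subsets of a universe $\Gamma$, let $c_S(\gamma)$ count the members that contain $\gamma$. Put

$$g(S)=\frac1{|\Gamma|}\sum_\gamma\varphi(c_S(\gamma)),\qquad U(S)=1-pg(S)=\frac1{|\Gamma|}\sum_\gamma\lambda^{c_S(\gamma)}.$$

We use the reduction of [2, Theorem 4 and §3.2]. For this $\varphi$, their parameter $x_\varphi$ equals $1$.

**Fact.** *For each $\delta>0$, there is a polynomial-time map from an NP-hard gap version of hypergraph Label Cover to set systems $(\Gamma,\mathcal F)$, with the following properties. If the instance has $k$ vertices, every set has size $|\Gamma|/k$. In the YES case, some $k$ sets partition $\Gamma$. In the NO case, any $k$ sets have $g\le\alpha+\delta$.*

Taking $M$ disjoint copies of a Label Cover instance preserves its YES or NO status. We thus obtain two systems $(\Gamma_1,\mathcal F_1)$ and $(\Gamma_2,\mathcal F_2)$ of the same status, with parameters $k$ and $Mk$. We denote their functions by $g_1,U_1$ and $g_2,U_2$.

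**Lemma 7.** *In a YES system with parameter $k$, suppose that $|S|\le k$ and $g(S)>\Psi(|S|/k)+3\delta$. Then completing $S$ greedily to $k$ sets gives $g>\alpha+3\delta/e$.*

*Proof.* While $|S|<k$, we have $g(S)\le|S|/k\le1$, and so $U(S)\ge\lambda$. Over the $k$ sets $F$ of the partition, the numbers $|\Gamma|^{-1}\sum_{\gamma\in F}\lambda^{c_S(\gamma)}$ sum to $U(S)$. A set already in $S$ contributes at most $\lambda/k\le U(S)/k$. Some set outside $S$ therefore has marginal gain at least $U(S)/k$.

Each greedy step thus multiplies $U$ by at most $e^{-p/k}$. Starting from $U<e^{-p|S|/k}-3p\delta$, we end with $U<e^{-p}-3p\delta/e$. ∎

*Proof of Theorem 3.* We build an instance in which the first $k$ positions must go to $\mathcal F_1$, although those choices are largely redundant at cutoff $Mk$.

*Constants.* Let $D=\Psi(4)-\alpha\varphi(3)$. By Lemma 9 in Appendix B, $D<e^{-2p}$. We can therefore fix a rational $d$ with $\max\{e^{-2p},e^pD\}<d<e^{-p}$. Set

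$$\kappa=\frac{de^{-p}}{e^{-p}-d},\qquad \tau=de^{-p}-D>0.$$

Choose an integer $M$, and then $\delta>0$, such that $(3\kappa+9)/M+(3\kappa+15M)\delta\le\tau/2$.

*The instance.* The candidates are $\mathcal F_1\sqcup\mathcal F_2$. Each aspect has one weight, which is given to every candidate covering it. There are two kinds of aspects.

- The *shared* aspects are the tuples $(\gamma_0,\gamma_1,\gamma_2,\gamma_3)\in\Gamma_1\times\Gamma_2^3$, with equal weights summing to $1$. A set in $\mathcal F_1$ covers a tuple if it contains $\gamma_0$. A set in $\mathcal F_2$ covers it if it contains at least one of $\gamma_1,\gamma_2,\gamma_3$.
- The *private* aspects are the points of $\Gamma_2$, with equal weights summing to $dM$. Each is covered by the sets of $\mathcal F_2$ that contain it.

By independence of the four coordinates, for $S_i\subseteq\mathcal F_i$,

$$f(S_1\sqcup S_2)\le\frac{1-U_1(S_1)U_2(S_2)^3}p+dM\,g_2(S_2).\tag{9}$$

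Assume the YES case. Three random points of $\Gamma_2$ lie in distinct parts of its partition with probability at least $1-3/M$. The two partitions therefore give

$$\mathrm{OPT}(k)\ge1,\qquad \mathrm{OPT}(Mk)\ge\varphi(3)+dM-9/M.\tag{10}$$

Given a ranking, let $t=|Z_k\cap\mathcal F_1|/k$ and $t'=|Z_{Mk}\cap\mathcal F_1|/k$, so that $t'\ge t$. Call the ranking *ordinary* if

$$g_1(Z_k\cap\mathcal F_1)\le\Psi(t)+3\delta\quad\text{and}\quad g_2(Z_{Mk}\cap\mathcal F_2)\le\Psi(1-t'/M)+3\delta.$$

We bound an ordinary ranking at both cutoffs, using the tangent inequality $\Psi(u)\le\alpha+e^{-p}(u-1)$.

*Cutoff $k$.* A single set of $\mathcal F_2$ has value at most $(d+3/M)/k$. By subadditivity,

$$f(Z_k)\le\alpha-(e^{-p}-d)(1-t)+3\delta+3/M.\tag{11}$$

*Cutoff $Mk$.* Here $U_2\ge e^{-p}-3p\delta$, so $U_2^3\ge e^{-3p}-9p\delta$. Each set adds at most $1/k$ to $g_1$, so $g_1\le\alpha+3\delta+t'-t$. The first term of (9) is therefore at most

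$$\Psi(3)+e^{-3p}g_1+9\delta\le\Psi(4)+e^{-3p}(t'-t)+12\delta.$$

The second term is at most $dM\alpha-de^{-p}t'+3M\delta$. Since $e^{-3p}\le de^{-p}$,

$$f(Z_{Mk})\le\alpha\big(\varphi(3)+dM\big)+D-de^{-p}t+15M\delta.\tag{12}$$

*Combining the cutoffs.* Let $Y=\kappa f(Z_k)+f(Z_{Mk})$ and $Y^*=\kappa\,\mathrm{OPT}(k)+\mathrm{OPT}(Mk)$. In $\kappa\cdot(11)+(12)$ the terms in $t$ cancel. By (10) and the choice of $M$ and $\delta$, every ordinary ranking has $Y\le\alpha Y^*-\tau/2$.

Every ranking has $Y\le Y^*\le\bar Y$, where $\bar Y=(\kappa+1)(1+dM)/p$ is a constant. Put $\varepsilon=\tau/(4\bar Y)$. A random ranking of ratio $\alpha-\varepsilon$ has $\mathbb EY\ge\alpha Y^*-\tau/4$. It is therefore not ordinary with probability at least $\tau/(4\bar Y+2\tau)$.

Now complete $Z_k\cap\mathcal F_1$ and $Z_{Mk}\cap\mathcal F_2$ greedily in their own systems. Accept if either value exceeds a fixed rational threshold between $\alpha+\delta$ and $\alpha+3\delta/e$. By Lemma 7, a YES instance is accepted with constant probability. By the Fact, a NO instance is never accepted. Hence NP = RP. ∎

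### A.5 The greedy algorithm (Proposition 4)

Since $\lambda>0$, we can choose a rational $\tau\in(0,1/2)$ such that

$$\Delta:=(1+\lambda)\big(1-e^{-p(1-2\tau)}\big)-(1-e^{-p})>0.$$

Choose $0<\varepsilon\le\min\{\tau/4,0.03\}$ so that $\delta=\varepsilon\tau$ satisfies $(1+2\delta)\alpha<1$. Take $k$ large, with $r=\tau k$ an integer.

Let $u_i=\varepsilon/k$ for $i\le r$, let $u_i=\lambda\varepsilon/k$ for $r<i\le2r$, and let $u_i=0$ otherwise. Define

$$g_1=\frac{1+2\delta}k,\qquad a_i=g_i-u_i,\qquad g_{i+1}=g_i-\frac pk(a_i+2u_i)=\Big(1-\frac pk\Big)g_i-\frac pku_i.$$

We have $\sum_iu_i=\delta(1+\lambda)$. Solving the recurrence gives $a_i\ge(1/e-2\delta-\varepsilon)/k\ge1/(4k)$ for $i\le k$, and

$$\sum_{i\le k}g_i=(1+2\delta)\frac{1-(1-p/k)^k}p-\sum_iu_i\big(1-(1-p/k)^{k-i}\big).\tag{13}$$

In particular, $\sum_ia_i<1$ for large $k$.

The candidates are $o_1,\dots,o_k$ and $z_1,\dots,z_k$. As in A.4, each aspect has one weight. Aspects come in blocks of $k$, with equal weights inside a block. In a *simple* block, aspect $j$ is covered by $o_j$. In a *double* block, it is covered by $o_j$ and $o_{j+1}$, cyclically.

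There are simple blocks of total weights $a_1,\dots,a_k$ and $1-\sum_ia_i$, and $z_i$ covers all of the $i$-th one. There are $r$ double blocks, each of weight $\varepsilon/k$. Both $z_i$ and $z_{i+r}$ cover all of the $i$-th double block.

Suppose $z_1,\dots,z_{i-1}$ have been selected. Then $z_i$ and every $o_j$ have marginal gain $g_i$. A later $z_j$ has gain $g_j\le g_i$, unless it is the second candidate of an untouched double block. In that case $j-i\ge r$, and its gain is $g_j+p\varepsilon/k$. This is still at most $g_i$, because $g_i-g_j\ge rp/(4k^2)\ge p\varepsilon/k$.

The greedy algorithm may therefore select $z_1,\dots,z_k$, with value (13). The set $\{o_1,\dots,o_k\}$ has value $V=1+\delta(1+\lambda)$. As $k\to\infty$, (13) is at most $\alpha V-\delta\Delta+o(1)$, which proves the claim. ∎

### A.6 Inner-product queries (Theorem 5)

Let $Q$ be the number of queries allowed, and let $s=\lceil\varepsilon N/(3k)\rceil$.

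For all disjoint sets of aspects $A,B$ with $|A|\le s$, include $Q$ copies of the *decoy* $\mathbf 1_A+\frac1k\mathbf 1_B$. Assign each aspect independently and uniformly to one of $k$ classes, and include the $k$ class indicators as *hidden* candidates. Ties go to decoys, in a fixed order.

Together, the hidden candidates have value $N$. Any $k$ decoys have value at most $\frac Nk\sum_{j<k}\lambda^j+ks$.

Fix a query $W$ and a hidden vector $\xi$. If $W$ has at most $s$ positive coordinates, some decoy maximizes $W^{\mathsf T}v$ over $[0,1]^N$. Otherwise, let $A$ index the $s$ largest coordinates and $B$ the other positive ones. Scale $W$ so that $\min_{n\in A}W_n=1$. Then

$$W^{\mathsf T}\Big(\mathbf 1_A+\frac1k\mathbf 1_B-\xi\Big)\ge\sum_{n\in A}(1-\xi_n)+\sum_{n\in B}W_n\Big(\frac1k-\xi_n\Big).$$

The terms on the right are independent, and each ranges over an interval of length at most $1$. Their total mean is at least $s/2$. By Hoeffding's inequality, $\xi$ beats every decoy with probability at most $e^{-s^2/(2N)}$.

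Now fix the algorithm's coins and answer its queries using the decoys alone. The resulting queries do not depend on the classes. Except with probability $Qke^{-s^2/(2N)}$, no hidden candidate wins any of them, and the true run is identical. The expected ratio is therefore at most

$$\frac1k\sum_{j<k}\lambda^j+\frac{ks}N+Qke^{-s^2/(2N)}.$$

Since $s^2/(2N)\ge\varepsilon^2N/(18k^2)$, the last two terms sum to less than $\varepsilon$ for large $N$. Some fixed assignment of classes then satisfies the same bound. ∎

## Appendix B. Complements

**Lemma 8.** *Let $G_\beta(a)=(a-1)e^{-\beta a}+e^{-h(a)}$. Then:*

*(i) $G_{0.7}(a)\le0.2807$ for $a\ge1$;*

*(ii) $G_{0.8}(a)\le0.24$ for $a\ge0$;*

*(iii) $\Psi_{1/2}(a)+(1-a)e^{-0.8a}\ge0.76$ for $a\ge0$.*

*Proof.* We use $\max_a(a-b)e^{-\beta a}=e^{-1-\beta b}/\beta$.

At $a=1$, we have $G_\beta=e^{-3/2}<0.224$. For $a\ge2$, we have $G_\beta\le e^{-1-\beta}/\beta+e^{-4}$. This is below $0.2794$ for $\beta=0.7$, and below $0.225$ for $\beta=0.8$.

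At a critical point in $(1,2)$, we have $(1+a)e^{-h(a)}=(1+\beta-\beta a)e^{-\beta a}$. Hence

$$G_\beta(a)=e^{-\beta a}\Big(a-1-\beta+\frac{1+2\beta}{1+a}\Big).$$

The bracket is convex, so it lies below its chord on $[1,2]$. That chord is $\frac35(a-\frac16)$ for $\beta=0.7$, and $\frac{17}{30}(a-\frac2{17})$ for $\beta=0.8$. The critical values are therefore at most

$$\tfrac67e^{-67/60}<0.2807\qquad\text{and}\qquad\tfrac{17}{24}e^{-93/85}<0.238,$$

respectively. This proves (i), and proves (ii) for $a\ge1$.

On $[0,1]$, the derivative $G_{0.8}'$ has the sign of

$$E(a)=0.2a+\frac{a^2}2+\ln(1.8-0.8a)-\ln(1+a).$$

On this interval $E''\ge1-0.64>0$, and $E'(1)=-0.1$. So $E$ decreases, and $E\ge E(1)=0.7-\ln2>0$. Thus $G_{0.8}\le G_{0.8}(1)$ on $[0,1]$, which completes (ii).

The function in (iii) has derivative $e^{-0.8a}(e^{0.3a}+0.8a-1.8)$. The second factor is increasing and changes sign in $(0.70,0.71)$, where its absolute value is below $0.007$. The function exceeds $0.7619$ at $a=0.7$, so its minimum exceeds $0.7618$. ∎

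**Lemma 9.** *For $0<p\le1/2$, we have $\Psi_p(4)-\alpha(\lambda)\varphi_\lambda(3)<e^{-2p}$.*

*Proof.* Since $\Psi_p(4)=\alpha(\lambda)(1+e^{-p}+e^{-2p}+e^{-3p})$, the left side equals $\alpha(\lambda)e^{-2p}J(p)$, where

$$J(p)=e^p+1+e^{-p}-(2-3p+p^2)e^{2p}.$$

On $[0,1/2]$, we have $J''(p)=e^p+e^{-p}+(2+4p-4p^2)e^{2p}>0$. Also, $J(0)=1$ and $J(1/2)<1.22$. By convexity, $J(p)\le1+p/2$. Finally,

$$\frac1{\alpha(\lambda)}=\frac p2+\frac p2\coth\frac p2>1+\frac p2,$$

so $\alpha(\lambda)J(p)<1$. ∎
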